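# Primitive Recursion within a Safety Bound

Claude

*Autonomous unpublished manuscript*

## A Sharp Threshold for Polynomial Maps

**Abstract.** How large must the state of a polynomial map become before the map can compute anything? Recurrent ReLU networks, polynomial ODEs, and polynomial maps supplied with a step size can all test whether a raw integer $x$ is zero, and keep the answer, using numbers no larger than $x+1$. We show that a polynomial map with no step size needs numbers of size $\exp(x^{1/2-o(1)})$ for this task, and that paying this price gives access to every computable function.

The threshold is exact. Allow states of size $O(e^{b(x)})$ on top of the size of the answer, where $b$ is a regular function. If $\sum b(x)/x^{3/2}$ converges, the only predicates computed are the constants. If it diverges, every computable function is computed by some fixed rational polynomial map. Primitive recursive time then characterizes the primitive recursive functions if and only if the series diverges at a primitive recursive rate.

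The same series governs a trade-off between magnitude and time. For example, parity needs $\Omega(\sqrt x)$ iterations when states are bounded by $O(e^{\sqrt x})$.

## 1. Introduction

Models of computation over the reals are usually compared through the functions they compute. Bournez [1] carried out such a comparison for primitive recursion, which he characterized by recurrent networks, by polynomial ODEs, and by iterated polynomial maps. In the polynomial models the input is *raw*: an integer is placed in a coordinate of the initial state, without encoding.

Each of the two polynomial models comes with a resource of its own. The map receives a *step size*, which must be small in terms of the input. The ODE comes with a *safety bound*, which limits the magnitude of its trajectory. We ask how these resources are related:

> If a polynomial map receives no step size, what is the least safety bound under which it can compute?

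The impossibility results of [1], on uniform rounding and exact phase selection, do not answer this question. They exclude particular mechanisms, and leave open that a map might reach the right answer approximately, after a long transient.

**Main results.** We require the output to come within $1/4$ of the answer and stay there.

**Theorem 1 (informal; see Theorems 5–7).** *Let $b$ be a regular function, and consider rational polynomial maps whose orbit from the raw input $x\in\mathbb N^d$ is bounded by $\|f(x)\|+O(e^{b(\|x\|)})$, where $f$ is the function computed. Their power is determined by the series*
$$\sum_{k\ge1}\frac{b(k)}{k^{3/2}}.$$

1. *If it converges, every function of polynomial growth that can be computed at all can be computed in one iteration. In particular, every computed predicate is constant.*
2. *If it diverges, every computable function can be computed.*
3. *Primitive recursive time gives exactly the primitive recursive functions if and only if the series diverges at a primitive recursive rate.*

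Thus the safety bound $\exp(\sqrt x/\log x)$ suffices for all primitive recursive predicates, while $\exp(\sqrt x/(\log x)^{1.01})$ does not suffice for the zero test.

**What the threshold means.** The cost is the same for every non-constant computable predicate, so it is a cost of reading the input. One infinite product explains both sides of the theorem. Euler's method with steps $h_0,h_1,\dots$, applied to an oscillator of frequency $\sqrt x$, multiplies its amplitude by
$$\prod_n(1+h_n^2x)^{1/2}.$$
If $\sum h_n=\infty$, the oscillator runs forever, and its frequency reveals $x$. If $\sum h_n<\infty$, we use the same product as a majorant to show that no other method can succeed within that amplitude.

**Related work.** Three lines of work meet here. The first is *computation by polynomial dynamics*. Polynomial ODEs simulate Turing machines [11]. In a sequel to [1], Bournez [2] characterized P and PSPACE by polynomial maps whose moving coordinates stay in a fixed box. The Euler step there is one, but the map still receives a scale $2^{-s}$, with $s$ at least the length of the input. Our lower bounds show that this parameter cannot be dropped, even if the box is replaced by the bound $\exp((\log x)^{O(1)})$. Moosbrugger [3] simulates counter machines by polynomial maps with no such parameter. His inputs are encoded as exponents, and his orbits grow doubly exponentially with time. Our maps read raw inputs, have bounded orbits, and work under every regular bound that is not ruled out.

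The second line is *Bernstein's weighted approximation problem* [5]. Our series is the classical logarithmic integral after the substitution $x=w^2$. Koosis [4] proved that a small logarithmic sum over the integers controls a polynomial in the whole plane; see also Pedersen [6]. The qualitative estimate in Lemma 10(a) is essentially a case of Koosis's theorem. The time lower bound needs an estimate for *large* logarithmic sums, which we prove directly. It resembles the bound of Coppersmith and Rivlin [7] on a finite interval. In the divergent case, approximation theory supplies approximating polynomials, but it does not make them the iterates of one map with all coordinates under control.

The third line is *explicit integration of stiff equations*, where Chebyshev methods handle an eigenvalue of size $x$ in about $\sqrt x$ stages [8]. Those methods are given a bound on $x$. Here one map must serve all $x$.

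## 2. The zero test in discrete and continuous time

Let $\operatorname{sg}(0)=0$ and $\operatorname{sg}(x)=1$ for integers $x\ge1$. A ReLU network evaluates this function as $\operatorname{ReLU}(x)-\operatorname{ReLU}(x-1)$. The ODE
$$y'=x(1-y),\qquad y(0)=0,$$
keeps $y$ in $[0,1]$, and $y(t)$ is within $1/4$ of $\operatorname{sg}(x)$ for all $t\ge2$. Its Euler scheme also stays in $[0,1]$ and converges to $\operatorname{sg}(x)$, given a step $0<h\le1/(x+1)$.

If the step may not depend on $x$, it is natural to let it decrease with time. The steps $1,\frac12,\frac13,\dots$ give
$$1-y_n=\prod_{k=1}^n\Bigl(1-\frac xk\Bigr)=(-1)^n\binom{x-1}{n}.$$
The answer is exact from time $x$ on, but only after an excursion of size $2^{x-o(x)}$. Our results determine how far this excursion can be reduced.

**Remark 2.** A lower bound needs a convention that keeps the answer out of the observation time. Otherwise a counter, read at time $f(x)$, would compute $f$. We use the stable outputs of [2, Definition 4]. Theorem 7 also covers the other usual convention, in which the output is read once, at a time that depends only on the length of the input.

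## 3. Formal framework and the threshold theorem

**Notation.** Norms are sup norms and logarithms are natural. For a polynomial map $P:\mathbb R^m\to\mathbb R^m$ and $x\in\mathbb N^d$, put
$$z_0(x)=(x,0,\dots,0),\qquad z_{n+1}(x)=P(z_n(x)).$$
The designated output coordinates of $z_n(x)$ are denoted by $y_n(x)$.

**Definition 3 (Budget).** A *budget* is a nondecreasing function $b:\mathbb N\to\mathbb R$ with $b(k)\ge\log(1+k)$. We write
$$\Lambda(N)=\sum_{k=1}^N\frac{b(k)}{k^{3/2}}.$$
The budget is *regular* if, for large $k$, the ratio $b(k)/\sqrt k$ is nonincreasing, $b(k)\ge k^{1/4}$, and an integer within $1$ of $b(k)$ can be computed in time polynomial in $\log k$.

When a budget is given by a formula, the formula is meant for large $k$.

**Definition 4 (Stable computation).** A polynomial map with rational coefficients *stably computes* $f:\mathbb N^d\to\mathbb N^e$, with nondecreasing *settling time* $T:\mathbb N\to\mathbb N$, if
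$$\|y_n(x)-f(x)\|\le\tfrac14\qquad\text{whenever }n\ge T(\|x\|).$$
It does so *within budget $b$* if, for some constant $C$,
$$\|z_n(x)\|\le\|f(x)\|+Ce^{b(\|x\|)}\qquad\text{for all }x\text{ and }n.$$

**Theorem 5 (Main theorem).** *Let $b$ be a regular budget. The following are equivalent:*

1. *$\Lambda(\infty)=\infty$;*
2. *some bounded non-constant function is stably computed within budget $b$;*
3. *every computable function is stably computed within budget $b$.*

*The following are also equivalent:*

4. *there is a primitive recursive function $N$ with $\Lambda(N(m))\ge m$ for all $m$;*
5. *parity is stably computed within budget $b$ with primitive recursive settling time;*
6. *the functions stably computed within budget $b$ with primitive recursive settling time are exactly the primitive recursive functions.*

**Proof architecture.** The theorem follows from two lower bounds and a construction. The lower bounds do not require regularity.

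**Theorem 6 (Rigidity).** *Let $b$ be a budget with $\Lambda(\infty)<\infty$. A function $f$ of polynomial growth is stably computed within budget $b$ if and only if $\|f-F\|\le1/4$ on $\mathbb N^d$ for some rational polynomial map $F$.*

**Theorem 7 (Time against magnitude).** *Let $b$ be a budget, $P$ a real polynomial map, $T$ a nondecreasing function, and $C$ a constant. Suppose that for every power of two $N$ and every integer $x\in[N,2N)$,*
$$|y_{T(N)}(x)-(x\bmod2)|\le\tfrac14,\qquad |y_n(x)|\le Ce^{b(x)}\quad(n\le T(N)).$$
*Then there are $c>0$ and an integer $K\ge2$ such that, for all large powers of two $N$,*
$$\Lambda\bigl(K^{T(N)}\bigr)\ge c\sqrt N.$$

**Theorem 8 (Construction).** *Let $b$ be regular with $\Lambda(\infty)=\infty$, and let $f$ be computable. Some rational polynomial map stably computes $f$ within budget $b$. Its output is within $1/4$ of $f(x)$ whenever $\Lambda(n)\ge\varphi(\|x\|)$, for a computable function $\varphi$. If $f$ is primitive recursive, $\varphi$ can be taken primitive recursive.*

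Sections 4 and 5 prove the lower bounds. Sections 6 and 7 give the construction, and Section 8 assembles the implications.

## 4. From bounds on the integers to bounds in the plane

The output $y_n(x)$ is a polynomial in $x$, and the safety bound controls it only at nonnegative integers. We extend this control to complex arguments.

**Lemma 9 (Sampling).** *Let $(h_j)$ be an infinite sequence of positive reals with $\sum h_j\le L$, where $L\ge1$ is an integer. If a real polynomial $p$ satisfies*
$$p(k)^2\le\prod_j(1+h_j^2k)\qquad(k\in\mathbb N),$$
*then*
$$|p(z)|\le e^{200L^2}\prod_j\bigl(1+h_j\sqrt{|z|}\bigr)\qquad(z\in\mathbb C).$$

*Proof.* Assume $p\ne0$. Put $R=96L$ and $q=LR$, and define
$$H(w)=\prod_j(1-ih_jw),\qquad E(w)=H(w)(1-iw/R)^q,\qquad G(w)=(w/R)^qp(w^2).$$
The extra factors will push the maximum of $|G/E|$ away from the origin, to a region where the points $\sqrt k$ are closely spaced.

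For $\operatorname{Im}w\ge0$ and $h>0$ we have $|1-ihw|\ge\max(1,h|w|)$. Hence $G/E$ is analytic on the closed upper half-plane and tends to zero at infinity there. Its maximum modulus $M$ is attained on the real line, and by symmetry at some $t_0\ge0$.

On a semicircle of radius $\rho\ge R$, the inequality $|G|\le M|E|$ gives $|p(w^2)|\le M2^qH(i\rho)$. By the maximum principle,
$$|p(z)|\le M2^qH(i\rho)\qquad(|z|\le\rho^2,\ \rho\ge R).\tag{1}$$
Take $\rho=R$ and use $H(iR)\le e^{LR}=e^q$. For $0\le t\le R/6$ we obtain
$$|G(t)/E(t)|\le6^{-q}M2^qe^q<M.$$
Thus $t_0>R/6=16L$.

In the closed upper half-plane, $|E'/E|\le L+q/R=2L$. Since $|G(\bar w)|=|G(w)|$, it follows that
$$|G(w)|\le|G(t_0)|\,e^{2L|w-t_0|}\qquad(w\in\mathbb C).$$
So $|G-G(t_0)|\le4|G(t_0)|$ on the disc of radius $1/(2L)$ about $t_0$. On that disc, Schwarz's lemma gives
$$|G(w)-G(t_0)|\le8L\,|w-t_0|\,|G(t_0)|.$$

Let $k=\lfloor t_0^2\rfloor$. Then $0\le t_0-\sqrt k\le1/t_0<1/(16L)$, so $|G(\sqrt k)|\ge|G(t_0)|/2$. Also $|E(\sqrt k)|\le|E(t_0)|$. Therefore
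$$\frac M2\le\frac{|G(\sqrt k)|}{|E(\sqrt k)|}\le\frac{|p(k)|}{|H(\sqrt k)|}\le1.$$
Finally, (1) with $\rho=\max(R,\sqrt{|z|})$ gives $|p(z)|\le2^{q+1}e^qH(i\sqrt{|z|})$, and $2^{q+1}e^q\le e^{200L^2}$. ∎

**Lemma 10 (Growth under a budget).** *Let $b$ be a budget, and let $p$ be a real polynomial with $|p(k)|\le e^{b(k)}$ for all $k\in\mathbb N$.*

*(a) If $\Lambda(\infty)<\infty$, then $\log|p(z)|\le\psi(\sqrt{|z|})$ on $\mathbb C$, for an increasing function $\psi(\rho)=o(\rho)$ depending only on $b$.*

*(b) If $\deg p\le D=2^J$ with $J\ge1$, then, with $L=\lceil9+16\Lambda(4D^2)\rceil$,*
$$\log|p(z)|\le b(0)+200L^2+L\sqrt{|z|}\qquad(z\in\mathbb C).$$

*Proof.* In case (a), put $J=\infty$. Form a list containing $\lceil3b(4^{j+1})\rceil$ copies of $2^{-j}$ for each $0\le j<J$, together with the numbers $\frac12,\frac14,\frac18,\dots$ Since
$$\sum_{4^{j+1}\le k<4^{j+2}}\frac{b(k)}{k^{3/2}}\ge\frac3{16}\,b(4^{j+1})\,2^{-j},$$
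the sum of the list is at most $3+16\Lambda(4^{J+1})$.

For $k\ge4^j$, the copies of $2^{-j}$ contribute at least $2^{3b(4^{j+1})}\ge e^{2b(4^{j+1})}$ to $\prod(1+h^2k)$. So $e^{-b(0)}p$ satisfies the hypothesis of Lemma 9 at every $k\le4^J$.

In case (a) this covers all $k$. The conclusion follows, because $\rho^{-1}\sum\log(1+h\rho)\to0$ by dominated convergence.

In case (b), Lagrange interpolation at $0,D,2D,\dots,D^2$ gives, for $k\ge D^2$,
$$|p(k)|\le e^{b(D^2)}\Bigl(\frac kD\Bigr)^D\frac{2^D}{D!}\le e^{b(D^2)}\Bigl(\frac{6k}{D^2}\Bigr)^D.$$
Add $2D$ copies of $3/D$ to the list. This increases its sum by $6$ and multiplies the product by $(1+9k/D^2)^{2D}$. The hypothesis of Lemma 9 now holds for all $k$, and (b) follows. ∎

## 5. From growth bounds to rigidity and time lower bounds

We use two classical facts.

* An entire function of exponential type zero that is bounded on $\mathbb Z$ is constant (Valiron and Pólya; see [12, Chapter 10]). Consequently, one that is $O(|k|^r)$ on $\mathbb Z$ is a polynomial of degree at most $r$: subtract the Taylor terms of degree below $r$ and divide by $w^r$.
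* If a real polynomial has an irrational non-constant coefficient, its values on $\mathbb N$ are dense modulo one (Weyl [13]).

*Proof of Theorem 6.* If $F$ exists, the map $(x,y)\mapsto(x,F(x))$ computes $f$ in one iteration within the budget.

For the converse we treat one output coordinate, and assume $f(x)=O((1+\|x\|)^D)$. By diagonal extraction, a subsequence of $(y_n)$ converges pointwise on $\mathbb N^d$ to a function $F$ with $|F-f|\le1/4$.

Fix all input variables but one. The resulting polynomials $k\mapsto y_n(\dots,k,\dots)$ are bounded on $\mathbb N$ by a constant multiple of $\exp(b(k)+D\log(1+k))$. This larger budget still has a convergent series. By Lemma 10(a) and Montel's theorem, a further subsequence converges to an entire function $g$ such that $g(w^2)$ has exponential type zero. At integers $w$ we have $g(w^2)=F(\dots,w^2,\dots)=O(|w|^{2D})$. Hence $g$ is a polynomial of degree at most $D$.

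So $F$ is a polynomial of degree at most $D$ in each variable separately. Interpolating in one variable after another shows that $F$ is a real polynomial.

It remains to make $F$ rational. The substitution $x_\alpha=k^{(D+1)^{\alpha-1}}$ sends distinct monomials of $F$ to distinct powers of $k$. All values of $F$ are within $1/4$ of an integer, so Weyl's theorem shows that $F_0=F-F(0)$ has rational coefficients. The bounded function $f-F_0$ then takes finitely many rational values, which differ by at most $1/2$. Adding the midpoint of the extreme values to $F_0$ gives the required polynomial. ∎

*Proof of Theorem 7.* Let $\delta\ge2$ be a power of two bounding the degree of $P$. Fix a large power of two $N$, and put
$$p(k)=y_{T(N)}(N+k),\qquad D=\delta^{T(N)}.$$
Then $\deg p\le D$. The polynomial $p-\frac12$ has at least $N-1$ zeros in $(0,N)$, so $D\ge N-1$. Moreover $|p(0)-\frac12|\ge\frac14$.

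Since $T$ is nondecreasing, the safety bound applies at time $T(N)$ to every input $x\ge N$. Thus
$$|p(k)|\le Ce^{b(N+k)}\le Ce^{b(2N)}e^{b(2k)}\qquad(k\in\mathbb N).$$
The $M$-th partial sum for the budget $k\mapsto b(2k)$ is at most $3\Lambda(2M)$. Put $\lambda=1+\Lambda(8D^2)$. Lemma 10(b), applied to $p/(Ce^{b(2N)})$, gives
$$\log|p(z)|\le b(2N)+O\bigl(\lambda^2+\lambda\sqrt{|z|}\bigr).$$
Monotonicity of $b$ also gives $b(2N)\le4\sqrt N\,\Lambda(4N)\le4\lambda\sqrt N$.

Apply Jensen's formula to $p-\frac12$ on the circle of radius $eN$. Each zero in $(0,N)$ contributes at least one, so
$$N-1=O\bigl(\lambda^2+\lambda\sqrt N\bigr).$$
Hence $\lambda=\Omega(\sqrt N)$. The theorem follows with $K=8\delta^2$. ∎

## 6. From Turing machines to bounded polynomial signals

We now turn to Theorem 8. Its control unit never sees the input, and this section constructs it.

Call a sequence a *signal* if it is one coordinate of a bounded orbit of a rational polynomial map, started at a rational point. Rational polynomials in signals are signals. Dropping initial terms preserves signals. So does prefixing finitely many rational terms, by means of a delay line.

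**The strategy.** We simulate a stack machine with the base-four code of Siegelmann and Sontag [10] and the alternating copies of Branicky [9]. Polynomial comparators, and the control of errors through stack heights, are used in [2] at a fixed, externally supplied precision. Here the clock slows down forever and the precision improves with it. Errors that shrink with time also play a role in [3], by a different mechanism.

**The clock.** Put $\vartheta_0=\frac12$, $\chi_0=1$ and $\varepsilon_0=\frac14$, and let
$$\vartheta_{n+1}=\vartheta_n-\vartheta_n^4,\qquad g_n=\vartheta_n^2,\qquad\chi_{n+1}=(1+ig_n)\chi_n,\qquad\varepsilon_{n+1}=(1-g_n)\varepsilon_n.$$
The complex number $\chi_n$ is stored in two real coordinates.

The increments of $\vartheta_n^{-3}$ lie in $[3,4]$, so $g_n\asymp(n+1)^{-2/3}$. Telescoping gives $\sum g_n^2=\frac12$, whence $1\le|\chi_n|\le e^{1/4}<1.3$. The argument of $\chi_n$ is
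$$\theta_n=\sum_{k<n}\arctan g_k=\sum_{k<n}g_k+O(1).$$

*Cycle $\ell$* is the set of times $n$ with $2\pi\ell\le\theta_n<2\pi(\ell+1)$. In this cycle,
$$n\asymp\ell^3,\qquad g_n\asymp\ell^{-2},\qquad\varepsilon_n\asymp e^{-2\pi\ell},$$
and any fixed arc takes $\Theta(\ell^2)$ steps to traverse. *Block $I_j$* is the union of the cycles $j^3\le\ell<(j+1)^3$.

**The comparator.** A comparator with input $s_n\in[-1,1]$ starts at $\frac12$ and follows
$$u_{n+1}=\varepsilon_n+(1-2\varepsilon_n)\bigl(u_n+s_nu_n(1-u_n)\bigr).$$
The last bracket lies in $[0,1]$, so $u_{n+1}\in[\varepsilon_n,1-\varepsilon_n]$.

**Lemma 11.** *Suppose $s_n\le-1/32$ on an interval of times contained in cycles $\ell-1$ and $\ell$. Then $u_n=O(e^{-2\pi\ell})$ on that interval, apart from its first $O(\ell)$ steps. If $s_n\ge1/32$, the same holds for $1-u_n$.*

*Proof.* The value $u_{n+1}$ lies between $\frac12$ and $u_n+s_nu_n(1-u_n)$. If $u_n\ge\frac12$, this gives
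$$1-u_{n+1}\ge\min\bigl(\tfrac12,\tfrac{65}{64}(1-u_n)\bigr).$$
Initially $1-u_n=\Omega(e^{-2\pi\ell})$, so $u_n\le\frac12$ after $O(\ell)$ steps. From then on,
$$u_{n+1}\le\min\bigl(\tfrac12,\tfrac{63}{64}u_n+\varepsilon_n\bigr),$$
and $O(\ell)$ further steps suffice. The second assertion follows from the symmetry $(u,s)\mapsto(1-u,-s)$. ∎

Let the *gates* $\gamma_n^\pm$ be the comparators with inputs $(\pm\operatorname{Im}\chi_n-\frac12)/2$. On the arc $[-\frac15,\pi]$ the input of $\gamma^-$ is below $-0.1$. On $[\frac\pi4,\frac{3\pi}4]$ the input of $\gamma^+$ exceeds $0.1$.

By Lemma 11, for large $\ell$ we have $\gamma^-_n=O(e^{-2\pi\ell})$ throughout the first half of cycle $\ell$, and $\gamma^+_n\ge\frac12$ on the arc $[\frac\pi3,\frac{2\pi}3]$. The two gates exchange roles in the second half.

**Lemma 12 (Signal generator).** *Let $w_j\in[-1,1]$ be dyadic rationals whose binary expansions can be computed from $j$ in time $o(j^2)$ by a multitape Turing machine. There is a signal $v$ such that, for large $j$:*

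* *$v_n=w_j+O(2^{-j})$ on $I_j$, except in its last cycle;*
* *in that last cycle, $v_n$ is within $O(2^{-j})$ of the interval between $w_j$ and $w_{j+1}$.*

*Proof.* After an affine rescaling, assume $w_j\in[0,1)$.

*Step 1: the machine.* Take a machine with finitely many binary stacks and two additional registers in $[0,1]$, a *buffer* and a *display*. In one step it may replace the buffer $o$ by $0$, $o/2$ or $(1+o)/2$, and it may copy the buffer to the display. It never pops an empty stack.

Some stacks run a timer that marks the steps $j^3$; the cubes can be counted in real time [14]. In parallel, between marks $j^3$ and $(j+1)^3$, the machine clears the buffer, computes $w_{j+1}$, and writes it into the buffer, least significant digit first. The transition into configuration $(j+1)^3$ copies the buffer to the display.

There is enough time for this when $j\ge j_0$, with $j_0$ large. We begin the run at configuration $\ell_0=j_0^3$, with $w_{j_0}$ on display. All stacks in configuration $\ell$ have height at most $\ell$.

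Encode the control state by a one-hot vector. Encode a stack $a_1a_2\cdots$, top first, by $\sum(2a_k+1)4^{-k}$. Configuration $\ell$ becomes a point $C_\ell\in[0,1]^r$.

Compare the control coordinates with $\frac12$, and the stack coordinates with $\frac18$ and $\frac58$. Each test has margin at least $\frac18$. The bit vector $\beta$ of results selects a rational affine map $A_\beta$ with $C_{\ell+1}=A_\beta(C_\ell)$ and Lipschitz constant at most $4$. Put $A_\beta=0$ for patterns that never occur.

*Step 2: the polynomial system.* Use two vectors $X,Y\in\mathbb R^r$. For each test $s$, use a comparator $U_s$ whose input is half the difference between the tested coordinate of $X$ and its threshold. Define
$$\Phi(X,U)=\sum_\beta A_\beta(X)\prod_sU_s^{\beta_s}(1-U_s)^{1-\beta_s},$$
$$Y_{n+1}=Y_n+\gamma_n^+\bigl(\Phi(X_n,U_n)-Y_n\bigr),\qquad X_{n+1}=X_n+\gamma_n^-(Y_n-X_n).$$
Start these coordinates at the beginning of cycle $\ell_0$, with $X=Y=C_{\ell_0}$. The clock and the gates have rational values at that time.

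While $X\in[-1,2]^r$, the comparator inputs lie in $[-1,1]$. Then $\Phi$ is bounded by a fixed constant, and so is $Y$, by convexity. All constants below are independent of $\ell_0$.

*Step 3: one cycle.* Put $\delta_\ell=\ell^2e^{-2\pi\ell}$. Suppose that $X$ has stayed in $[-1,2]^r$, and that it starts cycle $\ell$ at a point $X^*$ with $\|X^*-C_\ell\|\le1/32$.

In the first half of the cycle, $X$ moves by $O(\delta_\ell)$ and so stays within $1/16$ of $C_\ell$. Each comparator input has the correct sign and modulus at least $1/32$. By Lemma 11, after $O(\ell)$ steps and until the end of this half,
$$\Phi(X_n,U_n)=A_\beta(X^*)+O(\delta_\ell).$$
This period includes $\Theta(\ell^2)$ steps with $\gamma_n^+\ge\frac12$. So $Y$ ends the first half at $A_\beta(X^*)+O(\delta_\ell)$.

In the second half, $Y$ moves by $O(\delta_\ell)$ while $X$ moves toward it by convex combinations. Inductively, $X$ stays within $O(\delta_\ell)$ of the segment from $X^*$ to $A_\beta(X^*)$. That segment is within $1/8$ of $[0,1]^r$, so $X$ remains in $[-1,2]^r$. It ends the cycle at
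$$A_\beta(X^*)+O(\delta_\ell).$$

*Step 4: accumulated errors.* Control coordinates are overwritten by constants, so their errors do not accumulate.

A push divides the error of a stack by four, and a pop multiplies it by four. Thus the error multiplied by $4^{\text{height}}$ increases by $O(4^\ell\delta_\ell)$ in cycle $\ell$. The larger of the buffer and display errors increases by $O(\delta_\ell)$. Since $\sum4^\ell\delta_\ell<\infty$, a large $\ell_0$ keeps all errors below $1/32$ at the start of every cycle. This closes the induction and shows that the orbit is bounded.

Clearing the buffer erases its error, and copying replaces the display's error by the buffer's. In block $j$, the display's error therefore comes only from cycles $\ell\ge(j-1)^3$, and is $O(2^{-j})$. The display coordinate of $X$, prefixed with zeros, is the required signal. ∎

## 7. From a divergent budget to a stable computation

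This section proves Theorem 8. Output coordinates can be computed in parallel, so we assume $f$ is scalar. Write
$$B(x)=e^{b(\|x\|)},\qquad\beta(k)=b(k)/\sqrt k.$$
Regularity gives $b(k)=O(\sqrt k)$. It also shows that every polynomial in $\|x\|$ is $O(B(x)^{1/2})$.

**The strategy.** The input sets the frequencies of $d$ oscillators, which are integrated with steps small enough for the budget. Meanwhile the control unit enumerates all possible inputs $k$. For each one it emits the corresponding frequency, with amplitude proportional to $f(k)$. The output is the time average of this emission multiplied by the oscillators. As in the usual extraction of a Fourier coefficient, only the term $k=x$ survives.

**The steps.** Let $\kappa>0$ be a small rational, to be fixed in Lemma 13. For large $j$, choose a power of two $w_j$, computable in time polynomial in $\log j$, such that
$$\frac{\kappa\beta(j^{80})}{8j^3}\le w_j\le\frac{\kappa\beta(j^{80})}{j^3}.$$
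Put $w_j=0$ for the remaining $j$. Let $v$ be given by Lemma 12. Set $h_n=g_nv_n$ for large $n$, and $h_n=0$ before that.

We have $w_j=\Omega(j^{-23})$, which dominates the error $O(2^{-j})$. On $I_j$ we also have $g_n/j^3\asymp j^{-9}\asymp1/n$. So, if enough initial terms are set to zero, then $0\le h_n\le\frac12$ for all $n$, and
$$h_n\le\frac{C_0\kappa\beta(j^{80})}n\qquad(n\in I_j,\ j\ge1),\tag{2}$$
with $C_0$ absolute. In particular $h_n=O(1/n)$.

Define the elapsed time and its nominal counterpart by
$$t_n=\sum_{k<n}h_k,\qquad\tau_j=\sum_{k<j}w_k\bigl((k+1)^3-k^3\bigr).$$
The sum of $g_n$ over a cycle is $O(1)$, and its sum over $I_j$ is $2\pi((j+1)^3-j^3)+O(1)$. By Lemma 12,
$$\sum_{n\in I_j}h_n=2\pi(\tau_{j+1}-\tau_j)+O(j^{-3})=O(1/j).$$
Hence there is a constant $t_*$ with
$$t_n=2\pi\tau_j+t_*+O(1/j)\qquad(n\in I_j).\tag{3}$$
The rational sequence $(h_n)$ comes from a fixed polynomial map, so it is primitive recursive. By (3), $t_*$ has primitive recursive approximations to any precision.

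We have $\tau_j=O(\log j)$. In the other direction, monotonicity of $\beta$ gives, for large $j$,
$$\Lambda((j+1)^{80})-\Lambda(j^{80})=O\bigl(\beta(j^{80})/j\bigr)=O(\tau_{j+1}-\tau_j).$$
Since $n\le j^{80}$ on $I_j$ for large $j$, there are constants $c,C>0$ with
$$t_n\ge c\Lambda(n)-C.\tag{4}$$
In particular $t_n\to\infty$.

**The oscillators.** Let $p_1,\dots,p_d$ be distinct primes with product $\Pi$, and put
$$\omega_\alpha(x)=\sqrt{p_\alpha(1+\Pi x_\alpha)},\qquad\Omega(x)=\sum_{\alpha=1}^d\omega_\alpha(x).$$
Start from $(\xi_0^\alpha,\eta_0^\alpha)=(1,0)$ and iterate
$$\xi_{n+1}^\alpha=\xi_n^\alpha-h_n\omega_\alpha^2\eta_n^\alpha,\qquad\eta_{n+1}^\alpha=\eta_n^\alpha+h_n\xi_n^\alpha.$$
Only $\omega_\alpha^2$ occurs, so these updates are polynomial. Their solution is
$$\xi_n^\alpha+i\omega_\alpha\eta_n^\alpha=\prod_{k<n}(1+ih_k\omega_\alpha).$$
Put $a_n(x)=\prod_\alpha\xi_n^\alpha$. The oscillator coordinates and $a_n(x)$ are bounded in modulus by
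$$W(x)=\prod_\alpha\prod_n(1+h_n^2\omega_\alpha^2)^{1/2}.$$

**Lemma 13 (Amplitude).** *If $\kappa$ is small enough in terms of $d$, then $W(x)=O(B(x)^{1/2})$.*

*Proof.* Let $X=\|x\|$ be large. The times $n\le X^{1/8}$ contribute $O(X^{1/8}\log X)=o(b(X))$ to $\log W$.

If $n>X^{1/8}$ and $n\in I_j$, then $j^{80}\ge X$, because $n\asymp j^9$. By (2), $h_n\le C_0\kappa\beta(X)/n$. Now use
$$\prod_{n\ge1}\Bigl(1+\frac{s^2}{n^2}\Bigr)=\frac{\sinh\pi s}{\pi s}\le e^{\pi s}.$$
These times contribute at most $\frac\pi2C_0\kappa\beta(X)\Omega(x)\le C_d\kappa\,b(X)$, where $C_d$ depends only on $d$. Take $\kappa\le1/(4C_d)$. ∎

**Lemma 14 (Frequency detection).** *There are complex numbers $A(k)$ with $|A(k)|\ge1$, primitive recursively approximable uniformly in $k\in\mathbb N^d$, such that the functions*
$$R_k(t)=2^d\operatorname{Re}\bigl(e^{-i\Omega(k)t}/A(k)\bigr)$$
*satisfy*
$$\sum_{M\le n<N}h_na_n(x)R_k(t_n)=\mathbf 1_{x=k}\,(t_N-t_M)+O\bigl((1+\|k\|)^{4^d}B(x)\bigr),$$
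*uniformly in $x$, $k$ and $M\le N$.*

*Proof.* For $\sigma\in\{\pm1\}^d$, put
$$\zeta_n^\sigma=\prod_\alpha(\xi_n^\alpha+i\sigma_\alpha\omega_\alpha\eta_n^\alpha),\qquad\Omega^\sigma(x)=\sum_\alpha\sigma_\alpha\omega_\alpha(x).$$
Then $a_n=2^{-d}\sum_\sigma\zeta_n^\sigma$ and $1\le|\zeta_n^\sigma|\le W(x)$.

Since $|(1+is)e^{-is}-1|\le s^2/2$ for real $s$, the increments of $\zeta_n^\sigma e^{-i\Omega^\sigma t_n}$ have modulus at most $W(x)h_n^2\prod_\alpha(1+\omega_\alpha^2)$. This sequence therefore has a limit $A^\sigma(x)$ with $1\le|A^\sigma(x)|\le W(x)$, and
$$\zeta_n^\sigma=A^\sigma(x)e^{i\Omega^\sigma(x)t_n}+O\bigl(B(x)/(n+1)\bigr).\tag{5}$$
Let $A=A^{(1,\dots,1)}$. Equation (5) supplies its primitive recursive approximations.

Substitute (5) into $\sum h_na_n(x)e^{-i\Omega(k)t_n}$. The error terms sum to $O(B(x))$. The main terms are
$$2^{-d}A^\sigma(x)\sum_{M\le n<N}h_ne^{i\nu t_n},\qquad\nu=\Omega^\sigma(x)-\Omega(k).$$
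If $\nu=0$, the inner sum is $t_N-t_M$. Otherwise, comparison with $\int e^{i\nu t}\,dt$ bounds it by $2/|\nu|+|\nu|\sum h_n^2$.

The squarefree part of $\omega_\alpha^2$ is divisible by $p_\alpha$ and by none of the other chosen primes. Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [15]. So $\nu=0$ forces $\sigma_\alpha\omega_\alpha(x)=\omega_\alpha(k)$ for every $\alpha$. This means $\sigma=(1,\dots,1)$ and $x=k$.

In every other case, $\nu$ is a nonzero algebraic integer of degree at most $4^d$. Its conjugates have modulus at most $\Omega(x)+\Omega(k)$, and their product is a nonzero integer. Hence both $|\nu|$ and $1/|\nu|$ are at most $(\Omega(x)+\Omega(k))^{4^d}$. By Lemma 13, the corresponding term is $O((1+\|k\|)^{4^d}B(x))$.

Multiply by $2^d/A(k)$ and take real parts. ∎

**The reference signal.** Put
$$S_m(t)=\sum_{\|k\|<m}f(k)R_k(t),\qquad F_m=\sum_{\|k\|<m}f(k)(1+\|k\|)^{4^d}.$$
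Both $S_m$ and its derivative are $O(F_m)$.

Fix a Turing machine that prints a table for each of $m=1,2,\dots$ in turn. Table $m$ contains rational approximations, with total error at most $2^{-m}$, to the numbers
$$2^df(k)e^{-i\Omega(k)t_*}/A(k)\qquad(\|k\|<m).$$
Let $s(m)$ be the step at which table $m$ is complete, with $s(0)=0$ for the empty table. Pad the computation so that $s(m)\ge F_m^2$. The function $s$ is increasing and computable. If $f$ is primitive recursive, choose the machine so that $s$ is primitive recursive too.

Let $m(j)=\max\{m:s(m)\le\tau_j\}$, and write $m_n=m(j)$ for $n\in I_j$. This sequence is nondecreasing and unbounded. Let $n_\mu$ be the first $n$ with $m_n\ge\mu$. By (3),
$$t_{n_\mu}=O(1+s(\mu)),\qquad F_{m_n}=O\bigl(\sqrt{1+t_n}\bigr).\tag{6}$$

Given $j$, compute $\tau_j$ in time $j(\log j)^{O(1)}$. Run the table machine for $\lfloor\tau_j\rfloor=O(\log j)$ steps. From its last complete table, compute in polylogarithmic time a dyadic rational $r_j$ with
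$$|r_j-S_{m(j)}(2\pi\tau_j+t_*)|\le2^{-m(j)}+1/j.$$
Then $r_j=O(\log j)$. So Lemma 12 applies to the sequence $w_jr_j$, after finitely many terms are set to zero. Call the resulting signal $v'$, and put $c_n=g_nv_n'$.

The estimates of Lemma 12 for $v$ and $v'$ give
$$\sum_{n\in I_j}|c_n-h_nr_j|=O(j^{-3}\log j).$$
On $I_j$, equation (3) gives $|r_j-S_{m_n}(t_n)|\le2^{-m_n}+O(j^{-1}\log j)$. Since $\sum_{I_j}h_n=O(1/j)$, we conclude that for every $\mu\ge0$,
$$\sum_{n<N}|c_n-h_nS_{m_n}(t_n)|\le O(1)+\sum_{n<N}h_n2^{-m_n}\le O(1+s(\mu))+2^{-\mu}t_N.\tag{7}$$

*Proof of Theorem 8.* Add two coordinates, with $\rho_0=1$ and $y_0=0$:
$$\rho_{n+1}=(1-h_n\rho_n)\rho_n,\qquad y_{n+1}=(1-h_n\rho_n)\bigl(y_n+\rho_nc_na_n(x)\bigr).$$
The increments of $1/\rho_n$ lie in $[h_n,h_n+2h_n^2]$. Therefore
$$1+t_N\le\frac1{\rho_N}\le t_N+O(1),\qquad y_N=\rho_N\sum_{n<N}c_na_n(x).$$

The term indexed by $k$ occurs in $S_{m_n}$ exactly when $n\ge n_{\|k\|+1}$. Applying Lemma 14 to each term gives
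$$\sum_{n<N}h_na_n(x)S_{m_n}(t_n)=f(x)\bigl(t_N-t_{n_{\|x\|+1}}\bigr)_++O\bigl(B(x)F_{m_N}\bigr).$$
Combine this with (6), (7) and $|a_n(x)|=O(B(x))$. Uniformly in $x$, $N$ and $\mu$, we get
$$y_N=f(x)\,\rho_N\bigl(t_N-t_{n_{\|x\|+1}}\bigr)_++O\!\left(B(x)\Bigl(2^{-\mu}+\frac{1+s(\mu)}{\sqrt{1+t_N}}\Bigr)\right).\tag{8}$$

*The map.* The state consists of the frozen input, the systems generating $h$ and $c$, the oscillators, $\rho$, and the output $y$. Every update is a rational polynomial in the state. The initial values of the non-input coordinates are rational and independent of $x$. Translating those coordinates gives the raw initial state $(x,0,\dots,0)$ and leaves $y$ unchanged.

*The safety bound.* The coefficient of $f(x)$ in (8) lies in $[0,1]$. Taking $\mu=0$ gives $|y_N|\le f(x)+O(B(x))$ for every $N$. The input and the oscillators are $O(B(x))$, and all other coordinates are bounded by a constant.

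*The settling time.* Since $b(k)=O(\sqrt k)$, there is an integer $\mu_0\ge1$ such that the choice $\mu=\|x\|+\mu_0$ makes the term $O(B(x)2^{-\mu})$ in (8) at most $1/8$. By (6) and (8),
$$|y_N-f(x)|\le\frac18+O\!\left(\frac{(f(x)+2^{\|x\|})\,(1+s(\|x\|+\mu_0))}{\sqrt{1+t_N}}\right).$$
By (4), this is at most $1/4$ whenever $\Lambda(N)\ge\varphi(\|x\|)$, where
$$\varphi(X)=C\Bigl(2^X+\max_{\|x\|\le X}f(x)\Bigr)^2\bigl(1+s(X+\mu_0)\bigr)^2$$
and $C$ is a large integer. The function $\varphi$ is computable, and it is primitive recursive when $f$ is. ∎

## 8. Completing the equivalences

*Proof of Theorem 5.* Theorem 8 gives (1)⇒(3), and (3)⇒(2) is immediate. If (1) fails, Theorem 6 puts every bounded computed function within $1/4$ of a polynomial. That polynomial is bounded on $\mathbb N^d$, hence constant, and so the integer-valued function is constant. This proves (2)⇒(1).

Assume (4). For primitive recursive $f$, Theorem 8 gives the primitive recursive settling time $X\mapsto\max_{k\le X}N(\varphi(k))$. Conversely, if the settling time is primitive recursive, exact rational iteration followed by rounding computes $f$ primitive recursively, as in [1]. This proves (4)⇒(6), and (6)⇒(5) is immediate.

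Finally assume (5), with settling time $T$. Theorem 7 applies with observation time $T(2N)$ on $[N,2N)$. For a large enough constant $m_0$, it gives
$$\Lambda\bigl(K^{T(2\cdot4^{m+m_0})}\bigr)\ge c\,2^{m+m_0}\ge m\qquad(m\in\mathbb N),$$
which is (4). ∎

**Corollary 15.**

1. *Within budget $\sqrt x/\log x$, primitive recursive settling time characterizes the primitive recursive functions.*
2. *Within budget $\sqrt x/(\log x)^{1+\varepsilon}$, for any $\varepsilon>0$, every stably computed predicate is constant. In particular, this holds if the integer parts of the states have bit length polynomial in that of the input.*
3. *Within budget $\sqrt x(\log x)^a$, for $a\ge0$, every settling time for parity is $\Omega(x^{1/(2a+2)})$. Within budget $\sqrt x/\log x$, it is $\exp(\Omega(\sqrt x))$.*

*Proof.* In (1), the budget is regular and $\Lambda(N)\sim\log\log N$, so Theorem 5 applies. In (2), the series converges, so Theorem 6 applies. For (3), insert $\Lambda(N)\asymp(\log N)^{a+1}$, respectively $\Lambda(N)\sim\log\log N$, into Theorem 7, and use that settling times are nondecreasing. ∎

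## 9. Conclusion

The step size of [1] can be exchanged for a larger safety bound, and the series $\sum b(k)/k^{3/2}$ says exactly which regular bounds suffice. Below the threshold, iteration adds nothing to a single polynomial evaluation for functions of polynomial growth. Above it, all computable functions become available at once.

The optimal running time remains open. For parity, Theorem 7 requires $\Lambda(K^T)$ to reach order $\sqrt x$, whereas our construction waits for $\Lambda(T)$ to reach a much larger value. This gap does not affect the primitive recursive characterization, but it matters for complexity classes. Corollary 15 excludes time polynomial in $\log x$ within every budget $\sqrt x(\log x)^a$. We do not know whether such a time can be achieved within budget $x^{1/2+\varepsilon}$.
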